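# A sharp error law for empirical approximations of chance constrained programs with unbalanced costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical approximation, by a sample of size $N$, of the program $\min\{c^Tx\mid \mathbb P(\xi\le x)\ge p\}$ with positive costs, in fixed dimension and at a fixed level $p$. For Gaussian $\xi$, Henrion showed that suitable cost vectors make the error in the solution arbitrarily large. We determine this error for every positive cost vector, when $\xi$ is regular Gaussian or, more generally, has a strongly log-concave density whose logarithm has a Lipschitz gradient. At any fixed confidence level, and uniformly in $c$, empirical solutions lie within $O(\log\log N/\sqrt{\log N})$ of the exact solution for a modified cost vector, in which each coefficient is raised to at least $1/N$ times the largest one. Up to this remainder and constant factors, the error is therefore $(\sqrt{\log\kappa}-\sqrt{\log N})_+$, where $\kappa$ is the ratio of the largest to the smallest cost. A fixed precision requires $\kappa^{1-o(1)}$ observations, and no estimator can lower this exponent uniformly over our nonparametric class. Among distributions with continuous marginals and convex support, we also characterize those for which Henrion's conclusion holds.

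**Keywords:** chance constrained programming, empirical approximation, log-concave distributions, ill-conditioning, convergence of solution sets, sample size

## 1 Introduction

In chance constrained programming one seeks the cheapest decision that is safe with a prescribed probability:

$$\min\{\vartheta(x)\mid \mathbb P(\xi\in Z(x))\ge p,\ x\in X\}.\tag{1}$$

Here $\vartheta$ is a cost function, $X$ is a set of admissible decisions and $\xi$ is an $s$-dimensional random vector. The set $Z(x)$ contains the outcomes for which the decision $x$ is safe. The classical theory can be found in [13].

A common way of treating (1) is to draw an i.i.d. sample $\xi^1,\dots,\xi^N$ and to replace the law $P$ of $\xi$ by the empirical measure $P_N$. We write $\eta^N$ for a random vector with law $P_N$. Convergence of this approximation is studied in [10, 11]. The stability theory of [8] yields exponential bounds for the distance between solution sets, with constants that depend on the problem. Henrion [7] examined this dependence for

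$$\min\{c^Tx\mid F_\xi(x)\ge p\}\qquad(\mathrm P_{c,\xi,p}),\tag{2}$$

where $F_\xi(x)=\mathbb P(\xi\le x)$. Denote the solution set of (2) by $\Psi_{c,\xi,p}$, and write $c\succ0$ if all $c_j$ are positive. His main result [7, Theorem 2] is the following. If $s>1$, $p\in(0,1)$, $\xi$ is regular Gaussian and $\eta$ has compact support, then there are cost vectors $c^{(n)}\succ0$ with

$$\inf\{\|x-y\|\mid x\in\Psi_{c^{(n)},\xi,p},\ y\in\Psi_{c^{(n)},\eta,p}\}>n\qquad\forall n\in\mathbb N.\tag{3}$$

We know of no sharper result on how the error depends on the cost vector. The theorem does not say which cost vectors are bad for a given $N$, how large their error is, or where the empirical solution lies. We answer these three questions. With $\|\cdot\|$ the maximum norm and $t_+=\max\{t,0\}$, put

$$\kappa(c):=\frac{\|c\|}{\min_jc_j},\qquad \hat c_j:=\max\Big\{c_j,\frac{\|c\|}{N}\Big\},\qquad \Delta(\kappa,N):=\Big(\sqrt{1+\log\kappa}-\sqrt{1+\log N}\Big)_+ .\tag{4}$$

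We work with strongly log-concave densities whose logarithm has a Lipschitz gradient, which includes all regular Gaussians. Our main result, Theorem 2, shows that the empirical problem with cost $c$ approximately solves the true problem with cost $\hat c$. This holds with high probability for all $c\succ0$ at once. It follows that the error has order $\Delta(\kappa(c),N)$, up to a remainder that vanishes uniformly in $c$. In Section 3 we derive the required sample size and a lower bound for arbitrary estimators. There we also extend (3) to general distributions with continuous marginals and convex support, under a necessary and sufficient condition. Throughout, $s$ and $p$ are fixed, and we do not track how the constants depend on them.

Related work treats other regimes. Scaling laws for $p\to1$ and their consequences for sampling appear in [1, 4, 5]. In particular, Deo and Murthy [5] discuss why empirical approximation cannot reach violation probabilities below $1/N$. We find a similar barrier in the costs at every fixed $p$. Level sets of $F_\xi$ are estimated on growing windows in [6], without an optimization problem. From [7] we take the idea of locating solutions through ratios of partial derivatives of $F_\xi$. Other borrowed techniques are credited where they are used.

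## 2 Main Result

We first recall Prékopa's theorem on marginals.

**Theorem 1 ([12]).** *If $h:\mathbb R^n\times\mathbb R^m\to[0,\infty)$ is log-concave and integrable in its second argument, then $x\mapsto\int h(x,z)\,dz$ is log-concave.*

Let $s\ge2$ and $p\in(0,1)$. We write $|\cdot|$ for the Euclidean norm and $e_j$ for the unit vectors. For any random vector $\eta$, the set $\{F_\eta\ge p\}$ is nonempty, closed and bounded from below. Hence $\Psi_{c,\eta,p}$ is nonempty and compact for $c\succ0$. By [7, Lemma 1], it lies in the smallest rectangle containing the support of $\eta$.

For $0<\alpha\le\beta$, let $\mathcal D(\alpha,\beta)$ be the set of probability densities $f=e^{-V}$ on $\mathbb R^s$ for which
$$V-\tfrac\alpha2|\cdot|^2\quad\text{and}\quad\tfrac\beta2|\cdot|^2-V\quad\text{are convex.}$$
It contains the density of $\mathcal N(\mu,\Sigma)$ whenever the eigenvalues of $\Sigma^{-1}$ lie in $[\alpha,\beta]$. *Except in Theorem 4, $\xi$ has a density $f\in\mathcal D(\alpha,\beta)$.* The constants $C,K,N_0$ and those implied by $O(\cdot)$ depend only on $s,p,\alpha,\beta$. The value of $C$ may change from line to line, and $a\asymp b$ means $b/C\le a\le Cb$.

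After a translation we may assume that $V$ is minimal at $0$. Then $V$ is continuously differentiable, $|\nabla V(z)|\le\beta|z|$, and $\alpha|z|^2/2\le V(z)-V(0)\le\beta|z|^2/2$. Since $f$ integrates to one,

$$C^{-1}e^{-\beta|z|^2/2}\le f(z)\le Ce^{-\alpha|z|^2/2}.\tag{5}$$

Write $F:=F_\xi$. The derivative $G_j(x):=\partial_jF(x)$ is the integral of $f$ over the face $\{z\le x,\ z_j=x_j\}$. By dominated convergence, $F$ has a continuous Hessian $H$. For $k\ne j$, $H_{jk}(x)$ is the integral of $f$ over the intersection of faces $j$ and $k$, which is $f(x)$ if $s=2$. Thus, for all $x$ and $k\neq j$,

$$0<G_j(x)\le Ce^{-\alpha x_j^2/2},\qquad 0<H_{jk}(x)\le Ce^{-\alpha(x_j^2+x_k^2)/2},\qquad |H_{jj}(x)|\le C.\tag{6}$$

By Theorem 1, $\log F$ and $g_j:=\log G_j$ are concave. Integrating (5) over the unit cube with upper corner $(\min\{x_k,0\})_{k\ne j}$ gives

$$g_j(x)\ge-C\Big(1+x_j^2+\sum_{k\ne j}\min\{x_k,0\}^2\Big).\tag{7}$$

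Using (5), fix $R\le C$ such that $\mathbb P(\|\xi\|\ge R-1)<\min\{p,1-p\}/2$. Define
$$u_j(x):=x_j+R+1,\qquad D:=\{x\mid u_j(x)\ge1\ \forall j\},\qquad B:=\{x\mid p/2\le F(x)\le(1+p)/2\}.$$
Every $x\in B$ satisfies $1-R<\min_jx_j<R-1$. Consequently, for $x\in B$ and $\|w\|\le1$,

$$\min_ju_j(x)\le2R,\qquad x+w\in D,\qquad u_j(x+w)\le2u_j(x).\tag{8}$$

We omit the argument $x$ when it is clear.

**Lemma 1.** *The following estimates hold on $D$ for all $j,k$:*

(a) $-Cu_j^2\le g_j\le C-\alpha u_j^2/4$;

(b) $|\partial_kg_j|\le Cu_j$;

(c) $0\le\partial_kg_j\le\exp(Cu_j^2-\alpha u_k^2/4)$ *if $k\ne j$*;

(d) $\sum_ku_k\,\partial_kg_j\le C-\alpha u_j^2/4$.

*Proof.* On $D$ we have $u_j^2/2-(R+1)^2\le x_j^2\le Cu_j^2$. So (a) follows from (6) and (7), and (c) follows from $\partial_kg_j=H_{jk}/G_j$. By concavity, (a) and (7),
$$\mp u_j\,\partial_kg_j(x)\le g_j(x)-g_j(x\pm u_je_k)\le Cu_j^2,$$
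which is (b). The point $x-u(x)$ equals $x^0:=-(R+1)(1,\dots,1)$. Concavity gives $\nabla g_j(x)^Tu(x)\le g_j(x)-g_j(x^0)$, and (d) follows from (a) and (7). ∎

We shall measure cost vectors in the scale invariant coordinates
$$\ell_j(c):=\sqrt{1+\log(\|c\|/c_j)}\qquad(c\succ0,\ j=1,\dots,s).$$

**Lemma 2.** *For $x,x'\in B$ one has $\|\nabla F(x)\|\asymp1$, $\ell_j(\nabla F(x))\asymp u_j(x)$, and*
$$\|\ell(\nabla F(x))-\ell(\nabla F(x'))\|\le C\|x-x'\|.$$

*Proof.* The first claim follows from (8) and Lemma 1(a). Since $\ell_j(\nabla F)^2=1+\log\|\nabla F\|-g_j$, Lemma 1(a) gives
$$\max\{1,\alpha u_j^2/4-C\}\le\ell_j(\nabla F)^2\le Cu_j^2,$$
which proves the second claim. As $H$ is bounded, $\log\|\nabla F\|$ is Lipschitz on $B$. Together with Lemma 1(b) and the convexity of $D$, this yields
$$|\ell_j(\nabla F(x))^2-\ell_j(\nabla F(x'))^2|\le C\,(u_j(x)+u_j(x'))\,\|x-x'\|.$$
Now divide by $\ell_j(\nabla F(x))+\ell_j(\nabla F(x'))$. ∎

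The next lemma provides curvature of the level surface. Its proof applies Theorem 1 to an exponentially tilted density. This device is familiar from derivations of the Brascamp–Lieb variance inequality, cf. [2].

**Lemma 3.** *Let $F(x)=p$, $\|v\|\le1$ and $\nabla F(x)^Tv=0$. Then, for all $j$ and all $\theta\in(0,1]$,*
$$|G_j(x)v_j|\le C\theta+C\theta^{-1}|v^TH(x)v|^{1/2}.$$

*Proof.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Put $\chi(z):=\psi((z_j-x_j)/\theta)$ and $M:=\max|\nabla\chi|^2/\alpha\le C\theta^{-2}$. For $a$ in a small interval around $0$, uniformly in $z$, the second derivative of
$$(z,a)\mapsto\tfrac\alpha2|z|^2-a\chi(z)+Ma^2$$
in a direction $(w,b)$ is at least $\frac\alpha2|w|^2-2\sqrt{\alpha M}\,|b||w|+2Mb^2\ge0$. Hence $V(z)-a\chi(z)+Ma^2$ is jointly convex there. Define
$$W(t,a):=\int_{z\le x+tv}f(z)e^{a\chi(z)}\,dz,\qquad\Lambda(t,a):=\log W(t,a)-Ma^2.$$
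Then $\Lambda$ is twice continuously differentiable, and it is concave near $(0,0)$ by Theorem 1. At $(0,0)$ we have $W=p$ and $W_t=0$, so that
$$\Lambda_{tt}=v^THv/p,\qquad\Lambda_{ta}=W_{ta}/p,\qquad\Lambda_{aa}=\operatorname{Var}(\chi(\xi)\mid\xi\le x)-2M\ge-2M.$$
Concavity implies $\Lambda_{ta}^2\le\Lambda_{tt}\Lambda_{aa}\le2M|\Lambda_{tt}|$. Thus $|W_{ta}|\le C\theta^{-1}|v^THv|^{1/2}$.

On the other hand, $W_{ta}=\sum_kv_kI_k$, where $I_k$ is the integral of $\chi f$ over the face $\{z\le x,\ z_k=x_k\}$. Here $I_j=G_j$. For $k\ne j$, (6) gives $0\le I_k\le\int_0^\theta H_{jk}(x-te_j)\,dt\le C\theta$. ∎

Lemma 3 carries no information on components for which $G_j$ is very small. For these we use a maximum principle, as for matrices with nonnegative off-diagonal entries, on one scale at a time.

**Lemma 4.** *If $F(x)=p$, $\nabla F(x)^Tv=0$ and $\lambda\in\mathbb R$, then*

$$\|v\|\le C\max_j\frac{|\nabla g_j(x)^Tv-\lambda|}{u_j(x)}.\tag{9}$$

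*Proof.* Suppose that no such constant exists. Then there is a sequence of quadruples $(f,x,v,\lambda)$ satisfying the assumptions, with $\|v\|=1$ and
$$d_j:=(\nabla g_j^Tv-\lambda)/u_j\to0\qquad(j=1,\dots,s).$$
We suppress the sequence index. Passing to a subsequence, we may assume that $|v_j|\to\bar v_j$ and that all $u_j$ and all ratios $u_j/u_k$ converge in $[0,\infty]$. By (8), some $u_j$ stays bounded. Lemma 1(b) then shows that $\lambda$ is bounded.

Since $\sum_jG_jv_j=0$, and $G_ju_j\le C$ by Lemma 1(a), we get
$$v^THv=\sum_jG_jv_j\,\nabla g_j^Tv=\sum_jG_ju_jv_jd_j\to0.$$
As $\theta$ is arbitrary in Lemma 3, it follows that $G_jv_j\to0$ for all $j$. By Lemma 1(a), $\bar v_j=0$ whenever $u_j$ stays bounded.

Among the indices with $\bar v_i\ne0$, choose $i$ such that $u_i/u_k$ is bounded for every $k$ with $\bar v_k\neq0$. Then $u_i\to\infty$. Let $J$ be the set of those $k$ for which $u_k/u_i$ has a finite positive limit. Along a further subsequence, one fixed $j\in J$ maximizes $|v_k|/u_k$ over $k\in J$. Changing the sign of $(v,\lambda)$ if necessary, we have $v_j\ge|v_i|u_j/u_i$. Hence $\liminf v_j>0$.

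Consider $k\notin J$. If $u_k/u_j\to0$, then $v_k\to0$ by the choice of $i$, and $v_k\partial_kg_j=o(u_j)$ by Lemma 1(b). If $u_k/u_j\to\infty$, then $\partial_kg_j\to0$ by Lemma 1(c).

For $k\in J$ we have $v_k\partial_kg_j\le(v_j/u_j)\,u_k\partial_kg_j$. This is an equality for $k=j$, and it follows from $\partial_kg_j\ge0$ otherwise. Adding the nonnegative terms $(v_j/u_j)u_k\partial_kg_j$ for $k\notin J$ and using Lemma 1(d), we obtain
$$\nabla g_j^Tv\le o(u_j)+\frac{v_j}{u_j}\Big(C-\frac\alpha4u_j^2\Big).$$
Since $u_j\to\infty$ and $\lambda$ is bounded, $d_j\le o(1)-\alpha v_j/4$. This contradicts $d_j\to0$. ∎

We can now describe the dependence of the exact solution on the cost vector.

**Proposition 1.** *For each $c\succ0$, problem (2) has a unique solution $x(c)$. For all $c,c'\succ0$,*

$$\|x(c)-x(c')\|\asymp\|\ell(c)-\ell(c')\|.\tag{10}$$

*Proof.* The constraint $\log F\ge\log p$ is convex and has a Slater point. Hence $x$ solves (2) if and only if $F(x)=p$ and $\nabla F(x)$ is a positive multiple of $c$. Equivalently, for some $\nu\in\mathbb R$,

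$$F(x)=p,\qquad g_j(x)-\nu=\log c_j\quad(j=1,\dots,s).\tag{11}$$

By Lemma 4, the Jacobian of this system with respect to $(x,\nu)$ is nonsingular at every solution. So solutions are isolated. As the solution set is nonempty and convex, it is a single point $x(c)$. By the implicit function theorem, $x(\cdot)$ and the corresponding $\nu(\cdot)$ are continuously differentiable.

Since $\ell(\nabla F(x(c)))=\ell(c)$, the lower estimate in (10) is contained in Lemma 2. For the upper estimate, normalize $\|c\|=\|c'\|=1$. Assume first that $c_i=c'_i=1$ for some $i$. For $t\in[0,1]$ put
$$w(t):=(1-t)\ell(c)+t\ell(c'),\qquad c_j(t):=\exp(1-w_j(t)^2).$$
Then $\|c(t)\|=1$ and $\ell(c(t))=w(t)$. Differentiating (11), we see that $v:=\frac d{dt}x(c(t))$ satisfies
$$\nabla F^Tv=0,\qquad\nabla g_j^Tv-\dot\nu=-2w_j\dot w_j.$$
By Lemma 2, $w_j\le Cu_j$. Thus (9) gives $\|v\|\le C\|\ell(c)-\ell(c')\|$, and we integrate over $t$.

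In general, let $c''$ be the componentwise maximum of $c$ and $c'$. The special case applies to the pairs $(c,c'')$ and $(c'',c')$. Each $\ell_j(c'')$ equals $\ell_j(c)$ or $\ell_j(c')$, so the triangle inequality completes the proof. ∎

Lemma 2 and (11) already give a quantitative form of (3). For compactly supported $\eta$, the distance in (3) tends to infinity along a sequence of positive cost vectors if and only if $\kappa(c^{(n)})\to\infty$.

**Corollary 1.** *Let $\eta$ be supported in the $\|\cdot\|$-ball of radius $r$ around the mode of $f$. Then, for all $c\succ0$ and $y\in\Psi_{c,\eta,p}$,*
$$C^{-1}\sqrt{1+\log\kappa(c)}-C-r\le\|y-x(c)\|\le C\sqrt{1+\log\kappa(c)}+r.$$

*Proof.* We have $\|y\|\le r$ by [7, Lemma 1], and $\|u(x(c))\|\asymp\|\ell(c)\|=\sqrt{1+\log\kappa(c)}$ by Lemma 2. ∎

The last preparation collects standard properties of the sample. From now on $L:=\log N$. A *box* is a product of intervals $(a_j,b_j]$, possibly empty or with infinite endpoints.

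**Lemma 5.** *Let $N\ge4$ and $\delta\in[1/N,1/2]$. With probability at least $1-\delta$, the following hold:*

(a) *no two sample points agree in any coordinate;*

(b) $|P_N(Q)-P(Q)|\le C\big(\sqrt{P(Q)L/N}+L/N\big)$ *for all boxes $Q$;*

(c) $|\xi^i|\le C\sqrt L$ *and* $f(\xi^i)\ge\delta/(CNL^{s/2})$ *for $i=1,\dots,N$.*

*Proof.* Assertion (a) holds almost surely. For a fixed box, Bernstein's inequality (see [3]) states that
$$\mathbb P\Big(|P_N(Q)-P(Q)|>\sqrt{2P(Q)\tau/N}+\tau/N\Big)\le2e^{-\tau}\qquad(\tau>0).$$
Apply it with $\tau=(4s+3)L$ to the at most $(N+1)^{2s}$ boxes whose endpoints are marginal quantiles of orders $0,1/N,\dots,1$. The total failure probability is at most $N^{-2}$. Every box lies between two such boxes whose probabilities differ by at most $2s/N$. This gives (b).

By (5), $\mathbb P(|\xi|>C\sqrt L)\le N^{-3}$ for a suitable $C$. Comparing with the volume of the ball of radius $C\sqrt L$, we obtain
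$$\mathbb P(|\xi|\le C\sqrt L,\ f(\xi)<t)\le C'L^{s/2}t$$
with another constant $C'$. Choose $t=\delta/(2C'NL^{s/2})$. Then (c) fails with probability at most $N^{-2}+\delta/2$. Finally, $2N^{-2}+\delta/2\le\delta$. ∎

We come to the main result. The notation is that of (4).

**Theorem 2.** *Let $s\ge2$, $p\in(0,1)$, and let $\xi$ have a density in $\mathcal D(\alpha,\beta)$. There are constants $K\geq1$ and $N_0$, depending only on $s,p,\alpha,\beta$, with the following property. Let $N\ge N_0$, $\delta\in[1/N,1/2]$ and*
$$\rho:=\frac{\log(\delta^{-1}\log N)}{\sqrt{\log N}}.$$
*Then, with probability at least $1-\delta$, the following assertions hold simultaneously for all $c\succ0$ and all $y\in\Psi_{c,\eta^N,p}$, where $\kappa=\kappa(c)$:*

1. $\|y-x(\hat c)\|\le K\rho$.
2. $K^{-1}\Delta(\kappa,N)-K\rho\le\|y-x(c)\|\le K\Delta(\kappa,N)+K\rho$.
3. *If $\kappa\le N/(K(\log N)^{3/2})$, then*
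$$\|y-x(c)\|\le K\Big(\frac{\kappa\log N}{N(1+\log\kappa)}\Big)^{1/3}.$$

*Proof.* We work on the event of Lemma 5 and enlarge $N_0$ whenever needed. Fix $c\succ0$ with $\|c\|=1$, and fix $y\in\Psi_{c,\eta^N,p}$. Unless another argument is shown, $G_j$ and $u_j$ are evaluated at $y$.

*Step 1: location of $y$.* For each $j$ there is a sample point $z\le y$ with $z_j=y_j$, since otherwise $y_j$ could be decreased. By Lemma 5(a), a slight decrease of $y_j$ loses only this point, and by optimality it destroys feasibility. Thus $p\le F_{\eta^N}(y)<p+1/N$. Lemma 5(b) gives

$$|F(y)-p|\le C\sqrt{L/N}.\tag{12}$$

In particular, $y\in B$.

Moreover, $G_j(y)\ge G_j(z)$ by (6). The face defining $G_j(z)$ contains the cube of side $L^{-1/2}$ with upper corner $z$. On this cube $|\nabla V|\le C\sqrt L$ by Lemma 5(c), so $f\ge f(z)/C$ there. Using Lemma 5(c) again, we find

$$u_j\le C\sqrt L,\qquad G_j\ge\frac{\delta}{CNL^s}\qquad(j=1,\dots,s).\tag{13}$$

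*Step 2: exchanging sample points.* Let $i\ne i'$ and $h,h'\in(0,1]$. Passing from $y$ to $y-he_i+h'e_{i'}$ removes a box $Q^-$ from the orthant $\{z\le y\}$ and adds a box $Q^+$, namely
$$Q^-=\{z\le y\}\setminus\{z\le y-he_i\},\qquad Q^+=\{z\le y-he_i+h'e_{i'}\}\setminus\{z\le y-he_i\}.$$
Optimality of $y$ yields the implication

$$P_N(Q^+)\ge P_N(Q^-)\quad\Longrightarrow\quad c_ih\le c_{i'}h'.\tag{14}$$

By (8) and Lemma 1(b),

$$\begin{aligned}P(Q^-)&=\int_0^hG_i(y-te_i)\,dt=hG_i\,e^{O(u_ih)},\\ P(Q^+)&=\int_0^{h'}G_{i'}(y-he_i+te_{i'})\,dt=h'G_{i'}\,e^{O(u_{i'}(h+h'))}.\end{aligned}\tag{15}$$

Choose $k$ with $G_k=\|\nabla F(y)\|$. By Lemma 2, $G_k\asymp1$ and $u_k\le C$. Define
$$\gamma_j:=\frac{G_j}{G_k},\qquad\varepsilon_j:=\Big(\frac{Lu_j}{NG_j}\Big)^{1/3}.$$
The choice of $\varepsilon_j$ balances curvature against sampling noise, as in cube root asymptotics [9]. Let $A\ge3$ be a constant to be fixed below. Call $j$ *regular* if $\varepsilon_j\le1/A$, and *irregular* otherwise. Since $\varepsilon_k\asymp(L/N)^{1/3}$, the index $k$ is regular.

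Let $j\ne k$ be regular, and let $(i,i')$ be either $(j,k)$ or $(k,j)$. Put
$$m:=\varepsilon_jG_j/u_j,\qquad h:=m/G_i,\qquad h':=e^{A\varepsilon_j}m/G_{i'}.$$
Then $h,h'\le e\,\varepsilon_j/u_j\le1$ and $u_i,u_{i'}\le Cu_j$. Therefore (15) gives
$$P(Q^-)=me^{O(\varepsilon_j)},\qquad P(Q^+)=me^{A\varepsilon_j+O(\varepsilon_j)},$$
with implied constants independent of $A$. Since $A\varepsilon_j\le1$ and $L/N=m\varepsilon_j^2$, Lemma 5(b) provides a constant $C_1$, independent of $A$, such that
$$P_N(Q^-)\le m(1+C_1\varepsilon_j),\qquad P_N(Q^+)\ge m(1+A\varepsilon_j-C_1\varepsilon_j).$$
Fix $A:=\max\{3,2C_1\}$. Then (14) yields $c_i/G_i\le e^{A\varepsilon_j}c_{i'}/G_{i'}$. Using both orders of the indices, we obtain

$$|\log(c_j/c_k)-\log\gamma_j|\le A\varepsilon_j\qquad(j\text{ regular}).\tag{16}$$

For $j=k$ this holds trivially.

Now let $j$ be irregular, so that $G_j\le CLu_j/N$. Take $i=j$, $i'=k$, $h=1/u_j$ and $h'=A'L/N$, with a constant $A'$ to be chosen. For $N\geq N_0$ we have $h'\le1$. By (15), $P(Q^-)\le CL/N$ and $P(Q^+)\ge A'L/(CN)$. Lemma 5(b) gives
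$$P_N(Q^-)\le CL/N,\qquad P_N(Q^+)\ge P(Q^+)/2-CL/N.$$
For $A'$ large enough, (14) applies and yields $c_j/c_k\le A'Lu_j/N$. In view of (13),

$$c_j\le c_j/c_k\le CL^{3/2}/N,\qquad\gamma_j\le CL^{3/2}/N\qquad(j\text{ irregular}).\tag{17}$$

*Step 3: comparison of $\gamma$ and $\hat c$.* Let $i$ be an index with $c_i=1$. It is regular by (17). Then (16) gives
$$0\le-\log c_k\le\log\gamma_i+A\varepsilon_i.$$
Hence $\gamma_i\ge1/e$. This implies $u_i\le C$ by Lemma 2, and therefore $\varepsilon_i\le C(L/N)^{1/3}$. As $\gamma_i\le1$, we conclude that $|\log c_k|\le C(L/N)^{1/3}$. Since $\varepsilon_j\ge(L/N)^{1/3}/C$ for every $j$, (16) becomes
$$|\log c_j-\log\gamma_j|\le C\varepsilon_j\qquad(j\text{ regular}).$$

For regular $j$ it follows that $c_j\asymp G_j\ge L/N$. So $c_j\ge1/N$ and $\hat c_j=c_j$. We have $\|\gamma\|=\|\hat c\|=1$, and $\ell_j(\gamma)\asymp u_j$ by Lemma 2. Therefore

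$$|\ell_j(\gamma)-\ell_j(\hat c)|\le\frac{|\log\gamma_j-\log c_j|}{\ell_j(\gamma)}\le\frac{C\varepsilon_j}{u_j}=C\Big(\frac L{NG_ju_j^2}\Big)^{1/3}.\tag{18}$$

If $G_j\ge N^{-1/2}$, the right-hand side is at most $C(L/\sqrt N)^{1/3}\le C/\sqrt L$. Otherwise $u_j\ge\sqrt L/C$ by Lemma 1(a), and the same bound follows from $\varepsilon_j\le1$.

For irregular $j$, (13) and (17) show that both $\gamma_j$ and $\hat c_j$ lie in the interval $[\delta/(CNL^s),\,CL^{3/2}/N]$. Hence $|\log\gamma_j-\log\hat c_j|\le C\log(L/\delta)$ and $\ell_j(\hat c)\ge\sqrt L/C$. Altogether,

$$\|\ell(\gamma)-\ell(\hat c)\|\le C\rho.\tag{19}$$

*Step 4: conclusion.* By Lemma 1(b), $G_k(y+te_k)\ge1/C$ for $|t|\le1$. By (12), there is thus a point $\tilde y=y+te_k$ with $F(\tilde y)=p$ and $|t|\le C\sqrt{L/N}$. According to (11), $\tilde y=x(\nabla F(\tilde y))$. Proposition 1 and Lemma 2 give

$$\|y-x(\hat c)\|\le|t|+C\|\ell(\nabla F(\tilde y))-\ell(\hat c)\|\le C\sqrt{L/N}+C\|\ell(\gamma)-\ell(\hat c)\|.\tag{20}$$

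With (19), this proves assertion 1.

Next, $\ell_j(\hat c)=\min\{\ell_j(c),\sqrt{1+L}\}$, so $\|\ell(c)-\ell(\hat c)\|=\Delta(\kappa,N)$. Assertion 2 follows from assertion 1 and (10).

Under the hypothesis of assertion 3 with $K$ large enough, (17) excludes irregular indices, and $\hat c=c$. By (18), $\ell_j(c)\le Cu_j$. Since $G_j\asymp c_j$ and $t/(1+\log t)$ is increasing for $t\ge1$,
$$\frac1{G_ju_j^2}\le\frac C{c_j\ell_j(c)^2}\le\frac{C\kappa}{1+\log\kappa}.$$
Inserting this into (18) and (20) proves assertion 3. ∎

Theorem 2 says that a sample of size $N$ cannot distinguish relative costs below $1/N$. For fixed $\delta$, the remainder $\rho$ tends to zero. So, along any sequence of positive cost vectors and sample sizes $N\to\infty$, the error tends to zero in probability if and only if $\Delta\to0$. It tends to infinity in probability if and only if $\Delta\to\infty$. Example 1 below shows that, for fixed $\delta$, the order of $\rho$ in assertion 1 cannot be improved. We do not claim optimality of the rate in assertion 3. The constant $K$ is not explicit, because Lemma 4 was proved by contradiction.

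## 3 Sample sizes and the role of the support

It is shown in [7, Theorem 4] that the exponent in the exponential estimates has no positive lower bound over all cost vectors. Theorem 2 yields the sample size that a given cost vector actually needs.

**Corollary 2.** *Under the assumptions of Theorem 2, let $\varepsilon>0$ and $\delta\in(0,1/2]$. There is $\kappa_0=\kappa_0(\varepsilon,\delta,s,p,\alpha,\beta)$ such that the following holds for every $c\succ0$ with $\kappa=\kappa(c)\ge\kappa_0$.*

1. *If $N\ge\kappa\exp(-\varepsilon\sqrt{\log\kappa}/(6K))$, then with probability at least $1-\delta$ every empirical solution is within $\varepsilon$ of $x(c)$.*
2. *If $N\le\kappa\exp(-6K\varepsilon\sqrt{\log\kappa})$, then with probability at least $1-\delta$ no empirical solution is within $\varepsilon$ of $x(c)$.*

*Proof.* For $\kappa\ge e$,
$$\frac{(\log(\kappa/N))_+}{3\sqrt{\log\kappa}}\le\Delta(\kappa,N)\le\frac{(\log(\kappa/N))_+}{\sqrt{\log\kappa}}.$$
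Choose $N_1\ge\max\{N_0,1/\delta\}$ such that $K\rho<\varepsilon/2$ for all $N\ge N_1$. In the first case, $N\ge N_1$ if $\kappa_0$ is large, and $K\Delta\le\varepsilon/6$. In the second case, $\Delta/K\ge2\varepsilon$. So Theorem 2 proves both claims for $N\ge N_1$. For $N<N_1$, the sample lies in a fixed ball with probability at least $1-\delta$. Corollary 1 then gives the second claim for large $\kappa_0$. ∎

The required sample size is thus $\kappa^{1-o(1)}$ for every density in the class. One might hope to do better by smoothing the sample or by extrapolating its tails, since the approximating distribution then need not have compact support. The next result shows that no method based on the sample alone can lower the exponent on all of $\mathcal D(\alpha,\beta)$. The proof uses Le Cam's two-point method, see [14]. The result does not concern parametric models.

**Theorem 3.** *Let $s\ge2$, $p\in(0,1)$ and $\alpha<\beta$. There is a constant $K'=K'(s,p,\alpha,\beta)$ with the following property. Let $c\succ0$ and $N\geq1$ satisfy $\Delta:=\Delta(\kappa(c),N)\ge K'$, and let $T:(\mathbb R^s)^N\to\mathbb R^s$ be measurable. Then, for some density in $\mathcal D(\alpha,\beta)$,*
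$$\mathbb P\Big(\|T(\xi^1,\dots,\xi^N)-x(c)\|\ge\frac{\Delta^2}{K'\sqrt{1+\log\kappa(c)}}\Big)\ge\frac14 .$$

*Proof.* Let $c_j$ be the smallest cost coefficient. Put $\sigma:=\sqrt{1+\log\kappa(c)}$ and $\omega:=(\beta-\alpha)/\alpha$, and define $r>0$ by $\alpha r^2/2=1+\log N$. Let $f_0$ be the density of $\mathcal N(0,\alpha^{-1}I_s)$, and let $f_1$ be the probability density proportional to
$$f_0(z)\exp\big(-\tfrac{\beta-\alpha}2(z_j-r)_+^2\big).$$
Both belong to $\mathcal D(\alpha,\beta)$ and have mode $0$. Since $f_1\ge f_0$ on $\{z_j\le r\}$, their total variation distance is at most
$$\int_{z_j>r}f_0\le e^{-\alpha r^2/2}=\frac1{eN}.$$
The laws of the two samples are therefore at total variation distance at most $1/e$.

Let $x^0,x^1$ be the corresponding solutions of (2). Both densities are products. Hence, at the solution, $G_j$ equals the $j$-th marginal density times a factor in $[p,1]$. Also $G_j=\|\nabla F\|/\kappa(c)\asymp1/\kappa(c)$ by (11) and Lemma 2. For $a:=\sqrt{\alpha/2}\,x^0_j$ and $b:=\sqrt{\alpha/2}\,x^1_j$, this means
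$$a^2=\sigma^2+O(1),\qquad b^2+\omega\,(b-\sigma+\Delta)_+^2=\sigma^2+O(1).$$
As $a\ge-C$ and $\sigma\ge\Delta\ge K'$, we get $a\ge\sigma-C/\sigma$ for large $K'$.

Put $d:=\min\{\omega,1\}\Delta^2/(16\sigma)$, so that $d\le\Delta/16$. If $b>\sigma-d$, then
$$b^2+\omega(b-\sigma+\Delta)_+^2\ge\sigma^2-2\sigma d+\omega\Delta^2/4\ge\sigma^2+\omega\Delta^2/8,$$
which is impossible for large $K'$. Consequently $a-b\ge d-C/\sigma\ge d/2$ for large $K'$, and $\|x^0-x^1\|\ge\Delta^2/(C\sigma)$.

The two events $\{\|T-x^i\|<\|x^0-x^1\|/2\}$, $i=0,1$, are disjoint. Their probabilities under the respective sample laws therefore add up to at most $1+1/e$. So one of them fails with probability at least $(1-1/e)/2>1/4$. ∎

Suppose that an estimator attains a fixed precision $\varepsilon$ with probability greater than $3/4$ on the whole class. Then $\Delta^2\le\max\{K'^2,K'\varepsilon\sigma\}$. Since $\log(\kappa/N)\le2\sigma\Delta$, this forces
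$$N\ge\kappa\exp\big(-C(1+\sqrt\varepsilon)(1+\log\kappa)^{3/4}\big)=\kappa^{1-o(1)}.$$
For $\kappa\ge N^{1+\theta}$ with fixed $\theta>0$ and large $N$, the lower bound of Theorem 3 and the upper bound of Theorem 2 both have order $\sqrt{\log\kappa}$.

We now leave the class $\mathcal D(\alpha,\beta)$. In [7], the effect (3) is attributed to unbounded support, and it is remarked that log-normal and $t$-distributions should behave similarly. The exact condition is the following.

**Theorem 4.** *Let $s\ge2$ and $p\in(0,1)$. Let $\xi$ have continuous marginal distribution functions and convex support $S$. Then the following are equivalent:*

1. *For every compactly supported $\eta$ there are cost vectors $c^{(n)}\succ0$ satisfying (3).*
2. *There are indices $i,j$ and $t\in\mathbb R$ such that $\sup\{z_j\mid z\in S,\ z_i\le t\}=\infty$.*

*Proof.* Assume 2, and put $q:=\max\{r\mid\mathbb P(\xi_i\le r)=p\}$. There is $w\in S$ with $w_i<q$. For a sufficiently small fixed $\theta>0$, all points $(1-\theta)w+\theta z$ with $z\in S$ and $z_i\le t$ lie in $S$ and have $i$-th component below $q$. Their $j$-th components are unbounded from above. Hence $\mathbb P(\xi_i<q,\ \xi_j>r)>0$ for every $r$. It follows that $F_\xi(x)<p$ whenever $x_i\le q$.

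On the other hand, each $r>q$ is the $i$-th component of a feasible point, because $\mathbb P(\xi_i\le r)>p$. So $x_i$ does not attain its infimum on the closed feasible set. Take $c^{(n)}:=e_i+n^{-1}(1,\dots,1)$. An accumulation point of solutions $x^n\in\Psi_{c^{(n)},\xi,p}$ would attain this infimum. Therefore
$$\min\{\|x\|\mid x\in\Psi_{c^{(n)},\xi,p}\}\to\infty.$$
The sets $\Psi_{c^{(n)},\eta,p}$ are uniformly bounded by [7, Lemma 1], so a subsequence satisfies (3).

Now assume that 2 fails. Choose $\tau$ with $F_\xi(\tau,\dots,\tau)\ge p$. There is $b\in\mathbb R$ such that $z\le(b,\dots,b)$ for all $z\in S$ with $\min_iz_i\le\tau$. Let $c\succ0$ and $x\in\Psi_{c,\xi,p}$. Comparing $x$ with $(\tau,\dots,\tau)$ shows that $\min_ix_i\le\tau$. Hence replacing each $x_j$ by $\min\{x_j,b\}$ does not change $F_\xi(x)$. Optimality gives $x\le(b,\dots,b)$. As the feasible set is bounded from below, the sets $\Psi_{c,\xi,p}$ are bounded uniformly in $c\succ0$. So 1 fails. ∎

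Condition 2 holds for nondegenerate Gaussian, log-normal and $t$-distributions. Unbounded support alone is not sufficient. If $\zeta$ is standard normal and $\upsilon$ is independent and uniform on $[0,1]$, then $(\zeta,\zeta+\upsilon)$ is log-concave with unbounded support, yet it violates condition 2.

Finally, the empirical solution can be far off even when the range of the sample contains the true solution.

*Example 1.* Let $s=2$ and $c=(1,1/\kappa)$. Let $\xi$ be centered Gaussian with unit variances and correlation $\varrho\in[0,1)$. Denote the standard normal density and distribution function by $\varphi$ and $\Phi$. By Lemma 2, $x_1(c)$ stays bounded and $x_2(c)\to\infty$ as $\kappa\to\infty$. Hence $x_1(c)\to q:=\Phi^{-1}(p)$. At $x=x(c)$ we have
$$G_2(x)=\varphi(x_2)\,\Phi\Big(\frac{x_1-\varrho x_2}{\sqrt{1-\varrho^2}}\Big)\asymp\frac1\kappa.$$
With $\log\Phi(-t)=-t^2/2+O(\log t)$ for $t\to\infty$, this gives
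$$x_2(c)=\varrho q+\sqrt{2(1-\varrho^2)\log\kappa}+o(1).$$
For $\kappa\ge N$ we have $\hat c=(1,1/N)$. By Theorem 2, all empirical solutions satisfy
$$\|y-x(c)\|=\sqrt{2(1-\varrho^2)}\,\big(\sqrt{\log\kappa}-\sqrt{\log N}\big)+o(1),$$
where the last term tends to zero in probability as $N\to\infty$, uniformly in $\kappa\ge N$.

Take $\varrho=0.8$ and $\kappa=N^2$. Then $x_2(c)\sim1.2\sqrt L$, while the largest second component in the sample is asymptotically $\sqrt{2L}$. With probability tending to one, $x(c)$ therefore lies inside the smallest rectangle containing the sample. The support argument of [7] detects no error here. Nevertheless, the error is asymptotically $(1.2-\sqrt{0.72})\sqrt L\approx0.35\sqrt{\log N}$.

Now take $\varrho=0$ and $\kappa\ge N$. Then $x_2(\hat c)=\sqrt{2L}+O(L^{-1/2})$. As in [7, Example 1], we bound $y_2$ by the sample maximum. For $t:=(2L-\frac12\log L)^{1/2}$,
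$$\mathbb P\big(\max_i\xi_2^i>t\big)\le N\varphi(t)/t=O(L^{-1/4}).$$
With probability tending to one, it follows that
$$\|y-x(\hat c)\|\ge x_2(\hat c)-t\ge\frac{\log\log N}{C\sqrt{\log N}}.$$
So the remainder in assertion 1 of Theorem 2 has the correct order for fixed $\delta$.
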